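# An approximate Menger theorem for commodity graphs of bounded height and the dimension of tight spans

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the minimum capacity of a multicut in an undirected node-capacitated network is at most $C_d$ times the maximum value of an *integer* multiflow, provided that the commodity graph has height at most $d$. The height is the largest order of a triangular submatrix with nonzero diagonal in the adjacency matrix, and $C_d$ depends on $d$ alone. In particular, the bound holds for all bipartite commodity graphs whose tight span has dimension at most $d$. For hereditary classes of commodity graphs of bounded clique number, we show that such a linear bound holds if and only if the tight spans have bounded dimension. For these classes, it replaces an exponential bound of Marx and Wollan. For fixed $d$ and unit capacities, the proof gives a polynomial time constant-factor approximation for the maximum node-disjoint paths problem, with no congestion.

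## 1 Introduction

Consider an undirected network $(V,E,S,b,c)$ with terminal set $S\subseteq V$, node-capacity $b:V\to\mathbf Z_+$, and edge-capacity $c:E\to\mathbf Z_+$. A *commodity graph* is a simple graph $H$ on $S$, and an *$H$-path* is a path whose ends are adjacent in $H$. A *multiflow* assigns nonnegative values to $H$-paths so that no capacity is exceeded. A *multicut* is a set of nodes and edges, possibly including terminals, that meets every $H$-path.

Let $\nu^*$ be the maximum total value of a multiflow, $\nu$ that of an integer multiflow, and $\tau$ the minimum capacity of a multicut. Then $\nu\le\nu^*\le\tau$. For unit capacities, $\nu$ is the maximum number of node-disjoint $H$-paths. We ask for which commodity graphs Menger's theorem survives up to a constant:

$$\tau\le C\nu\quad\text{in every network.}\tag{1.1}$$

**Example 1.** If $H$ is complete bipartite, then (1.1) holds with $C=1$ by Menger's theorem. If $H$ is complete multipartite, then it holds with $C=2$ by Mader's theorem [14].

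**Example 2.** If $H$ is a matching of $r$ edges, then a grid with mutually crossing terminal pairs has $\nu=1$ and $\nu^*=\Omega(r)$; see [6, 15].

More generally, let $\mu$ be a nonnegative weight on terminal pairs. Write $\nu^*(\mu)$ and $\nu(\mu)$ for the fractional and integer optima when a unit of flow between $s$ and $t$ earns $\mu(s,t)$. The *tight span* $T_\mu$ is the set of minimal points of

$$P_\mu=\{p\in\mathbf R_+^S\mid p(s)+p(t)\ge\mu(s,t)\ \ (s\neq t)\}.$$

We write $T_H$ when $\mu$ is the 0-1 weight given by $H$.

Hirai [9] proved that the node-capacitated problem always has a half-integral optimum if $\dim T_\mu\le1$, and that otherwise the denominators cannot be bounded. For edge-capacities the threshold for bounded denominators is two [10]. Exact integrality theorems therefore stop at very small dimension. The main result of this paper is that, for bipartite commodity graphs, approximate integrality persists in every fixed dimension.

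A sequence of pairs $(s_1,t_1),\dots,(s_k,t_k)$ is *triangular* in $H$ if each $s_it_i$ is an edge and $s_it_j$ is not an edge for $i<j$. Here $s_i=t_j$ is allowed for $i\ne j$. The *height* $h(H)$ is the maximum length of a triangular sequence. Complete multipartite graphs have height at most two.

**Theorem 1.1.** *For every $d$ there is a constant $C_d$ such that $\tau\le C_d\nu$ in every network whose commodity graph $H$ has $h(H)\le d$. The same bound holds if $H$ is bipartite and $\dim T_H\le d$.*

**Example 3.** Give each terminal $s$ of a set $A$ a vector $u_s$, and each terminal $t$ of a disjoint set $B$ a vector $v_t$, in a $d$-dimensional coordinate space over any field. Join $s$ and $t$ if $\langle u_s,v_t\rangle\ne0$. Then $\dim T_H\le d$ by Lemma 2.3 below. For $d=3$ we are packing paths from points to lines of a projective plane, where a path must not join a point to a line through it. For finite planes of growing order, the expander mixing lemma shows that each complete bipartite subgraph contains a vanishing fraction of the edges of $H$. So this case does not follow by covering $H$ with the graphs of Example 1.

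The *half graph* of order $k$ has nodes $s_1,\dots,s_k,t_1,\dots,t_k$ and edges $s_it_j$ for $i\le j$. A class of graphs is *hereditary* if it is closed under induced subgraphs. Our second result shows that the dimension is the right parameter.

**Theorem 1.2.** *Let $\mathcal H$ be a hereditary class of graphs of bounded clique number, for instance a hereditary class of bipartite graphs. The following are equivalent:*

1. *There is $C$ with $\tau\le C\nu$ for all networks with commodity graph in $\mathcal H$.*
2. *There is $C$ with $\tau\le C\nu^*$ for all such networks.*
3. *$\dim T_H$ is bounded over $H\in\mathcal H$.*
4. *Some matching and some half graph do not belong to $\mathcal H$.*

So for these classes a bounded flow-cut gap always comes with a bounded *integer* flow-cut gap. We also obtain an algorithm and a weighted version. Call $\mu$ *bipartite* if its support is a bipartite graph.

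**Corollary 1.3.** *Fix $d$. For unit capacities and $H$ as in Theorem 1.1, one can find in polynomial time a family of node-disjoint $H$-paths and a multicut that is at most $C_d$ times as large.*

**Corollary 1.4.** *If $\mu$ is bipartite, takes $q$ distinct positive values, and has $\dim T_\mu\le d$, then $\nu^*(\mu)\le qC_d\,\nu(\mu)$ in every network.*

Two earlier results are closest to ours. Marx and Wollan [15] proved $\tau\le 2^{O(\nu+r)}$ for unit capacities when $H$ has no induced matching of $r$ edges, and they find $\Omega(\log\log\nu)$ disjoint paths in polynomial time. Their hypothesis is weaker than ours, but Theorem 1.2 shows that it does not suffice for a linear bound. They also showed that condition 4 characterizes the fixed-parameter tractable hereditary classes, unless FPT $=$ W[1].

Chekuri and Madan [2] introduced triangular sequences under the name *matching-extensions*. Their theorem gives the fractional bound $\tau\le h(H)\nu^*$, even in directed networks. The content of Theorem 1.1 is the passage from $\nu^*$ to $\nu$. Weights for which the integer edge-capacitated problem can be solved exactly were classified by Hirai and Pap [11].

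The proof is an induction on the height. We maintain a subgraph of bounded degree in which many nodes are robustly connected to a certain type of terminal set. Adding one family of disjoint paths either enlarges these types or divides the subgraph into territories. In the second case the routing problem splits into problems of smaller height. Some tools have known relatives. Lemma 3.2 resembles expander pruning [16], the random choice in Section 4.2 is color-coding [1], and Section 5.4 is in the spirit of the splitting and slicing arguments for the excluded grid theorem [4, 5].

The paper is organized as follows. Section 2 contains preliminaries. Section 3 reduces Theorem 1.1 to one proposition. Section 4 gives two routing arguments, and Section 5 proves the proposition and the corollaries. Section 6 proves Theorem 1.2, and Section 7 lists open questions.

**Notation.** Paths called *disjoint* are node-disjoint. For a node set $W$, the set of edges leaving $W$ is $\partial W$. For an edge set $F$, the set of its ends is $V(F)$. A set of nodes that separates two sets may intersect them.

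## 2 Preliminaries

**Labelled graphs.** Let $R\subseteq A\times B$ be a relation between disjoint finite sets of *labels*. A sequence of pairs $(s_i,t_i)\in R$ is *triangular* if $(s_i,t_j)\notin R$ for $i<j$, and $h(R)$ is the maximum length of such a sequence.

In a *labelled graph* each node carries a set of labels, and a label may occur on many nodes. An *$R$-path* is a path, possibly a single node, whose ends carry related labels. A *cover* is a node set meeting all $R$-paths. Here $\nu$ is the maximum number of disjoint $R$-paths, and $\tau$ is the minimum size of a cover. We shall prove:

**Theorem 2.1.** *If $h(R)\le d$, then $\tau\le C_d\nu$ in every labelled graph.*

A network is converted into a labelled graph as follows. Subdivide each edge $e$ by a node of capacity $c(e)$. Then replace each node by as many copies as its capacity, joining all copies of adjacent nodes. Each copy of a terminal $s$ carries two labels $s^+,s^-$, and we put $R=\{(s^+,t^-)\mid st\in H\}$. Then $h(R)=h(H)$. If $H$ is bipartite with sides $A,B$, we may instead use the terminals as labels and the edge set $R_H\subseteq A\times B$ as the relation.

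Disjoint $R$-paths give an integer multiflow. A minimal cover contains all or none of the copies of each node, because these copies are interchangeable. Together with the elements of capacity zero, it gives a multicut whose capacity is its size. Thus Theorem 2.1 and Lemma 2.3 below imply Theorem 1.1.

**Height.** For $I\subseteq A\cup B$, let $N(I)$ be the set of labels related to some member of $I$. For a family $\mathcal J$ of subsets of $B$, let $R_{\mathcal J}=\{(s,J)\in A\times\mathcal J\mid s\in N(J)\}$.

**Lemma 2.2.** *Suppose that $h(R)\le d$ and that every label is related to some label.*

1. *If $A'\subseteq A$ and $N(A')\ne B$, then $h(R\cap(A'\times B))\le d-1$. The same holds with the roles of $A$ and $B$ exchanged.*
2. *We have $h(R_{\mathcal J})\le d$. If every $J\in\mathcal J$ contains labels $t,t'$ with $N(t)\ne N(t')$, then $h(R_{\mathcal J})\le d-1$.*
3. *A chain of sets of the form $N(I)$ has at most $2d$ strict inclusions.*

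*Proof.* (1) Take $t\notin N(A')$ in $B$ and a label $s$ related to it. The pair $(s,t)$ can be appended to any triangular sequence in $A'\times B$. In the symmetric case, put the new pair first.

(2) In a triangular sequence $(s_i,J_i)_{i\le k}$, replace each $J_i$ by a member related to $s_i$. This gives a triangular sequence in $R$, and the step needs no assumption on $R$. For the second claim, name $t,t'\in J_k$ so that some $s$ lies in $N(t)\setminus N(t')$, and take $s'\in N(t')$. Replacing the last pair by $(s,t),(s',t')$ gives a triangular sequence of length $k+1$.

(3) Each time the part of $N(I)$ in $B$ grows, choose a new label $t_i$ and a label $s_i\in I$ related to it. These pairs form a triangular sequence, so this happens at most $d$ times. The part in $A$ is symmetric, with the order reversed. ∎

**Height and dimension.** The next lemma is a case of the description of $\dim T_\mu$ by uniquely optimal matchings [8]. We include a direct proof.

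**Lemma 2.3.**

1. *Suppose that $\mu$ vanishes within each of two disjoint sets $A,B\subseteq S$ and is at most $\lambda>0$ on $A\times B$. Then the relation $\{(s,t)\in A\times B\mid \mu(s,t)=\lambda\}$ has height at most $\dim T_\mu$.*
2. *For every graph $H$ we have $\dim T_H\le h(H)$. If $H$ is bipartite, then $\dim T_H=h(R_H)$.*

*Proof.* (1) Let $(s_i,t_i)_{i\le k}$ be triangular. For small numbers $0<x_1<\dots<x_k$, put $p(s_i)=\lambda/2+x_i$ and $p(t_i)=\lambda/2-x_i$. This is a minimal feasible point for the restriction of $\mu$ to these $2k$ terminals. Extend it by large values, and descend to a minimal point of $P_\mu$. The given coordinates do not change. So a projection of $T_\mu$ contains a $k$-dimensional set.

(2) Let $p$ be in the relative interior of a $k$-dimensional face of $P_\mu$ contained in $T_H$. Consider the graph of pairs with $p(s)+p(t)=\mu(s,t)$. It has $k$ bipartite components on which $p$ is positive. By minimality of $p$, each contains an edge $s_it_i$, which belongs to $H$. If $H$ is bipartite, take $s_i\in A$. Order these edges so that $p(s_1)\le\dots\le p(s_k)$. For $i<j$,

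$$\mu(s_i,t_j)<p(s_i)+p(t_j)\le p(s_j)+p(t_j)=1.$$

So the sequence is triangular. The reverse inequality for bipartite $H$ follows from (1). ∎

**Free multiflows.** A *free* multiflow may join any two distinct terminals. We use two consequences of its min-max formulas.

**Lemma 2.4.** *Let some nodes of a graph be divided into classes. There are a node set $Y$ that meets every path between different classes, and a 2-coloring of the classes that admits at least $|Y|/4$ disjoint paths between the two colors.*

*Proof.* Attach a terminal of infinite capacity to each class, and give all other nodes capacity one. By [7], or [9, Example 4], there are a set $Y$ as required and a free multiflow of value at least $|Y|/2$. We may assume that its paths have no inner terminals. A random coloring makes half of this value bichromatic in expectation. Now apply Menger's theorem. ∎

**Lemma 2.5.** *Let $Q_1,\dots,Q_r$ be disjoint node sets of a multigraph. There are disjoint sets $W_i\supseteq Q_i$, and a 2-coloring of the sets $Q_i$ that admits at least $\frac14\sum_i|\partial W_i|$ edge-disjoint paths between the two colors.*

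*Proof.* Contract each nonempty $Q_i$ to a terminal, and put $W_i=\emptyset$ if $Q_i$ is empty. By the Lovász–Cherkassky theorem [3, 13], the maximum free multiflow for unit edge-capacities has value $\frac12\sum_i|\partial W_i|$ for some disjoint $W_i\supseteq Q_i$. Color at random as before. ∎

## 3 Types and frames

We prove Theorem 2.1 by induction on $d$. Discard all labels that are related to no label. If $d\le1$, then $R=A\times B$ and Menger's theorem applies. So let $d\ge2$, and assume the theorem for $d-1$. We may apply it to each component of a graph separately, with a different relation in each.

Let $G=(V,E)$ be the labelled graph. Moving every occurrence of a label to a new leaf changes neither $\nu$ nor $\tau$. So we assume that each labelled node is a leaf with exactly one label. It is a *source* if the label is in $A$, and a *sink* otherwise. Inner nodes of paths are then unlabelled.

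The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and, where it appears, on a parameter $\kappa$. The letter $\eta$ denotes a sufficiently small positive constant of the same kind.

### 3.1 Types

Let $I(W)$ be the set of labels on a node set $W$. Call $W$ *full* if $N(I(W))=A\cup B$. By Lemma 2.2(1), the relation among the labels of a non-full set has height at most $d-1$.

Let $Z_0$ be a smallest node set such that $G-Z_0$ has no full component, and put $n_0=|Z_0|$. By induction, $\tau\le n_0+C_{d-1}\nu$. It therefore suffices to prove

$$\nu=\Omega(n_0).\tag{3.1}$$

**Lemma 3.1.** *There is a set $Z$ of $n_0$ sources such that, for every $Y\subseteq V$, at most $2|Y|$ nodes of $Z$ lie outside the full components of $G-Y$.*

*Proof.* Let $Z_0'$ consist of the nodes of $Z_0$ in full components of $G-Y$. Then $G-(Y\cup Z_0')$ has no full component. So at most $|Y|$ nodes of $Z_0$ lie outside the full components of $G-Y$.

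Every full component contains a source. Menger's theorem thus gives $n_0$ disjoint paths from $Z_0$ to sources. Let $Z$ be the set of their last nodes. The claim follows because $Y$ meets at most $|Y|$ of these paths. ∎

Fix $Z$, and let $*$ be a new symbol. A *type* is a set of the form $N(I)$ or $N(I)\cup\{*\}$. The type of a node set $W$ is $N(I(W))$, with $*$ added if $W$ meets $Z$. The type of a union is the union of the types.

The *rank* of a type is the largest number of strict inclusions in a chain of types ending at it. The rank is strictly monotone, and by Lemma 2.2(3) it is at most

$$D:=2d+1.$$

Call $W$ *grounded* if it contains a source, a sink, and a node of $Z$. Call it *free* if no two of its labels are related. A free set is not full. Each of these properties depends only on the type of $W$. For freeness, suppose that $W$ has related labels $s,t$ and that $W'$ has the same type. Then $W'$ has a label $t'$ related to $s$. Since $t'\in N(s)$, it also has a label related to $t'$.

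### 3.2 Stable sets

From now on, a *multigraph* has node set $V$, and its edges are copies of edges of $G$. The type of a node in a multigraph $\Gamma$ is the type of its component. A set $F$ of nodes and edges *damages* $v$ if $v\in F$ or the type of $v$ in $\Gamma-F$ differs from its type in $\Gamma$.

A node set $M$ is *$\kappa$-stable* in $\Gamma$ if $\Gamma$ has maximum degree at most $\kappa$ and every edge set $F$ damages at most $\kappa|F|$ nodes of $M$. By the degree bound, every set $F$ of nodes and edges then damages $O(|F|)$ nodes of $M$.

**Lemma 3.2.**

1. *Let $\varphi_v$ $(v\in M)$ be nonincreasing functions from edge sets to $\{0,\dots,L\}$, and let $\eta>0$. There is an edge set $F_0$ with $|F_0|\le\eta|M|$ such that, for every $F$, at most $\lceil L/\eta\rceil|F|$ indices $v$ satisfy $\varphi_v(F_0\cup F)<\varphi_v(F_0)$.*
2. *Let $\Gamma$ have maximum degree at most $\kappa$. For every node set $M$ and edge set $F_1$, there is $F\supseteq F_1$ with $|F|\le3|F_1|+|M|$ such that $M\cup V(F)$ is $O(1)$-stable in $\Gamma-F$.*

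*Proof.* (1) Choose $F_0$ minimizing $\sum_v\varphi_v(F_0)+\lceil L/\eta\rceil|F_0|$. Compare it with $\emptyset$ and with $F_0\cup F$.

(2) Choose $F\supseteq F_1$ minimizing

$$D|F|+\sum_{v\in M\cup V(F)}\operatorname{rank}(\text{type of $v$ in }\Gamma-F).$$

Comparison with $F_1$ bounds $|F|$. Comparison with $F\cup F'$ shows that $F'$ damages at most $3D|F'|$ nodes of $M\cup V(F)$. ∎

### 3.3 Frames

A *$\kappa$-frame of rank $q$* is a pair $(\Gamma,M)$ in which $M$ is $\kappa$-stable in $\Gamma$, and the type of every node of $M$ is grounded, is not full, and has rank at least $q$. The nodes of $M$ are its *roots*, and $|M|$ is its *size*.

**Proposition 3.3.** *If there is a $\kappa$-frame of rank $q$ and size $n$, then $\nu=\Omega(n)$, or there is an $O(1)$-frame of rank $q+1$ and size $\Omega(n)$.*

*Proof of Theorem 2.1, assuming Proposition 3.3.* By Lemma 3.1 and Menger's theorem, there are at least $n_0/2$ disjoint paths from $Z$ to sinks. If half of them are $R$-paths, then (3.1) holds. Otherwise, those that are not $R$-paths form a 2-frame of rank $0$, with their ends in $Z$ as roots. No type has rank $D+1$. So at most $D+1$ applications of Proposition 3.3 give (3.1). ∎

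## 4 Routing through connectors

Throughout this section, $\Gamma$ is a multigraph, and some of its components are called *territories*. We are given $y$ disjoint paths of $G$, called *connectors*. Each joins two different territories and has no inner node in a territory. The $2y$ ends of the connectors are the *ports*. We assume that they form a $\kappa$-stable set in $\Gamma$.

### 4.1 Full territories

The idea here is to offer each port a choice between two different sinks. This lowers the height on the other side of the connector.

**Proposition 4.1.** *Suppose that all territories are full, that they are colored red and blue, and that each connector joins the two colors. Then $\nu=\Omega(y)$.*

*Proof.* We first work within the blue territories. A set separating the blue ports from the sinks damages all blue ports. So there are $\Omega(y)$ disjoint paths from blue ports to sinks. Let $t(p)$ be the label reached from port $p$.

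Suppose that $N(t(p))=A$ for at least half of these ports. The same argument joins $\Omega(y)$ of the corresponding red ports to sources, and we are done. Otherwise, keep the $k=\Omega(y)$ ports with $N(t(p))\ne A$. We claim:

(4.1) There are $\Omega(k)$ disjoint paths in the blue territories, each from a kept port $p$ to a sink whose label $t'(p)$ satisfies $N(t'(p))\ne N(t(p))$.

Classify the kept ports by the set $N(t(p))$. Lemma 2.4 gives a set $Y$ and a black-white coloring of these sets.

If $|Y|\ge\eta k$, take $|Y|/4$ disjoint paths from black ports to white ports, and continue each along the first family to a sink. Every node lies on at most two of the resulting walks. Menger's theorem gives at least $|Y|/8$ disjoint paths from black ports to sinks whose neighborhood is a white set. This proves (4.1).

If $|Y|<\eta k$, delete $Y$. The kept ports in each remaining component have a common class. Call a sink in that component a *target* if its neighborhood differs from this class. The class is not $A$, so every full set containing a kept port and lying within the component contains a target. Hence, if $Y'$ separates the kept ports from the targets, then $Y\cup Y'$ damages all $k$ ports. For small $\eta$ this forces $|Y'|=\Omega(k)$. Menger's theorem again gives (4.1).

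Now turn to the red territories. For each $p$ in (4.1), give the other end of its connector the label $\{t(p),t'(p)\}$. Let $\mathcal J$ be the family of these labels, and consider $R_{\mathcal J}$-paths from the sources to these ports. By Lemma 2.2(2), $h(R_{\mathcal J})\le d-1$. A cover damages all these ports, since a full set contains a source related to $t(p)$. By induction there are $\Omega(y)$ disjoint $R_{\mathcal J}$-paths.

The source of each such path is related to $t(p)$ or to $t'(p)$. Keep the paths for which the more frequent alternative holds. Extend them through their connectors and along the corresponding blue family. We obtain $\Omega(y)$ disjoint $R$-paths. ∎

### 4.2 Free territories

**Proposition 4.2.** *Suppose that every territory is grounded and free and has rank at least $q$, and that each connector joins territories of different types. Then $\nu=\Omega(y)$, or there is an $O(1)$-frame of rank $q+1$ and size $\Omega(y)$.*

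*Proof.* **Cells.** Let $F$ be a set of edges of territories and connectors. The components of the territories after deleting $F$ are the *$F$-cells*. A connector is *$F$-live* if it avoids $F$ and neither of its ports is damaged by $F$ in $\Gamma$. The $F$-cells and $F$-live connectors form a graph. Let $x_F^j(U)$ be the union of the types of the cells within distance $j$ of $U$ in this graph.

Put $J=3^D$. For a port $p$ in the $F$-cell $U$, define

$$\varphi_p(F)=\sum_{j=0}^{J}\operatorname{rank}x_F^j(U).$$

Each type in this sum can only shrink as $F$ grows. Apply Lemma 3.2(1) with small $\eta$. By stability, at least $y/2$ connectors are $F_0$-live.

We now speak of cells, live connectors and $x^j$ with respect to $F_0$, and we ignore cells without a live connector. Each remaining cell has the type of its territory, so it is grounded and free.

For every cell $U$, two consecutive members of the chain

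$$x^1(U)\subseteq x^3(U)\subseteq x^9(U)\subseteq\dots\subseteq x^{3J}(U)$$

are equal. Hence there are an integer $j_0$ with $1\le j_0\le J$ and a set $M$ of $\Omega(y)$ ports of live connectors whose cells $U$ satisfy $x^{j_0}(U)=x^{3j_0}(U)$.

**A new frame.** Let $\Gamma^+$ consist of the cells and of those live connectors that join two cells with the same value of $x^{2j_0}$. Take $p\in M$ in the cell $U$. If $U'$ is within distance $j_0$ of $U$, then

$$x^{j_0}(U)\subseteq x^{2j_0}(U')\subseteq x^{3j_0}(U)=x^{j_0}(U).$$

So $\Gamma^+$ contains all live connectors among these cells. Moreover, every cell in the component of $p$ has its type contained in the common value of $x^{2j_0}$. Thus the type of $p$ in $\Gamma^+$ is exactly $x^{j_0}(U)$.

This type is grounded. It contains two different types of rank at least $q$, so its rank exceeds $q$. If $\varphi_p(F_0\cup F)=\varphi_p(F_0)$, then the cells and connectors that witness $x^{j_0}_{F_0\cup F}$ lie in $\Gamma^+-F$, and $F$ does not damage $p$. So $M$ is $O(1)$-stable in $\Gamma^+$.

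If at least half of the ports in $M$ have a type that is not full, they are the roots of the required frame. Otherwise, keep in $M$ only the ports for which $x^{j_0}(U)$ is full. We show that $\nu=\Omega(y)$.

**Steps.** A *request* is a pair $(v,s)$, where $v$ is a node of a cell $U$ and $s\in A$. Its *level* is the least $j$ with $s\in x^j(U)$; we use only levels up to $J$. A *step* for a request of level $j$ is a path in $U$ that starts at $v$ and ends as follows.

- If $j=0$, it ends at a sink related to $s$.
- If $j\ge1$, it ends at the port of a live connector leading to a cell $U'$ with $s\in x^{j-1}(U')$. The level of $s$ in $U'$ is then exactly $j-1$.

We claim:

(4.2) For any set of requests of one level $j$ at distinct nodes, there are a node set $Y$ meeting all their steps and at least $|Y|/C_{d-1}$ disjoint steps.

It suffices to check that the relation defining steps in a cell $U$ has height at most $d-1$.

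For $j=0$, let $B'$ be the set of sink labels in $U$. The label of a source of $U$ lies outside $N(B')$, since $U$ is free. So Lemma 2.2(1) applies.

For $j\ge1$, let $A'$ be the set of labels requested in $U$. None of them is related to a sink of $U$, and $U$ has a sink. So $R\cap(A'\times B)$ has height at most $d-1$. Label each port with the set of sink labels within distance $j-1$ of the cell to which it leads. The relation defining steps then has the form $(R\cap(A'\times B))_{\mathcal J}$, and the first part of Lemma 2.2(2) proves (4.2).

Given a node set $Y$, let $F_Y$ be the set of edges of cells incident with $Y$. Call a port $p$ of a live connector *safe* if $p\notin Y$ and $\varphi_p(F_0\cup F_Y)=\varphi_p(F_0)$. All but $O(|Y|)$ such ports are safe. A safe port keeps each of its types $x^0,\dots,x^J$. This gives:

(4.3) If $p$ is a safe port in the cell $U$, then the component of $p$ in $U-Y$ contains a source. Every request of level at most $J$ at a node of this component has a step inside the component.

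**Routing.** For $j=1,\dots,J$, apply (4.2) to all requests $(v,s)$ of level $j$ in which $v$ is a source with label $s$. Let $Y$ be the union of the resulting sets.

No port $p\in M$ is safe. Indeed, the source given by (4.3) has level at least $1$ because the cell is free, and at most $j_0$ because $x^{j_0}(U)$ is full. It would thus have a step avoiding $Y$. Hence $|Y|=\Omega(y)$, and for some level $j_1$ there are $\Omega(y)$ disjoint steps starting at sources.

Carry the label of each source across the connector at the end of its step. This produces $\Omega(y)$ requests of level $j_1-1$ at distinct ports. By (4.3), none of these ports is safe for a set meeting all their steps. So (4.2) again gives $\Omega(y)$ disjoint steps.

Continue down to level $0$. There are at most $J+1$ rounds, so we end with $\Omega(y)$ $R$-paths. Their steps of any one level are disjoint. Each path visits distinct cells, since its label has a different level in each.

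Finally, give each cell an independent uniform number in $\{0,\dots,J\}$. Keep a path if, for every $j$, its step of level $j$ lies in a cell numbered $j$. Each path is kept with probability at least $(J+1)^{-(J+1)}$. Two kept paths cannot meet in a cell, because their steps there would have the same level. Hence they cannot share a connector either. Thus $\nu=\Omega(y)$. ∎

## 5 Raising the rank of a frame

We prove Proposition 3.3. Let $(\Gamma,M)$ be a $\kappa$-frame of rank $q$ and size $n$. Delete the edges of all components without a root. Then no component of $\Gamma$ is full.

A cover of $\Gamma$ damages every root whose type is not free. If at least half of the roots are of this kind, induction applied to the components gives $\nu=\Omega(n)$. Otherwise we discard these roots. So we may assume that every root has a free type.

We shall use the following property:

(5.1) For every $Y\subseteq V$, all but $O(|Y|)$ roots lie in full components of $G-Y$.

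To see this, let $Y'$ consist of $Y$ and the nodes of $Z$ outside the full components of $G-Y$. Then $|Y'|\le3|Y|$ by Lemma 3.1. A root not damaged by $Y'$ is joined in $\Gamma-Y'$ to a node of $Z\setminus Y'$, which proves (5.1).

Classify the roots by their types in $\Gamma$, and apply Lemma 2.4 in $G$. We obtain a set $Y$ and a red-blue coloring of these types.

### 5.1 The types can be separated

Suppose that $|Y|\le\eta n$. The roots in a component $Q$ of $G-Y$ have a common type $x_Q$ in $\Gamma$. Call a labelled node of $Q$ *new* if the neighborhood of its label is not contained in $x_Q$. Every full subset of $Q$ contains a new node.

By (5.1), a set $Y'$ separating the roots from the new nodes in $G-Y$ satisfies $|Y|+|Y'|=\Omega(n)$. For small $\eta$, there are therefore $\gamma n$ disjoint paths in $G-Y$ from roots to new nodes, where $\gamma>0$ does not depend on $\eta$. By symmetry, assume that at least half of them end at sources, and keep only those.

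Let $\Gamma^+$ consist of the kept paths and the components of $\Gamma-Y$ that contain a root. We have added no sinks to these components. So a root in $Q$ has, in $\Gamma^+$, a type whose part in $A$ is contained in $x_Q$. Since $x_Q$ is grounded and free, it does not contain $A$. Hence this type is not full.

Apply Lemma 3.2(1) to the ranks of the roots in $\Gamma^+$, obtaining $F_0$ with $|F_0|\le\eta n$. At least $\gamma n/2-O(\eta n)$ roots have a kept path avoiding $F_0$ and are not damaged in $\Gamma$ by $Y\cup F_0$. Their types in $\Gamma^+-F_0$ strictly contain their types in $\Gamma$. They are the roots of the required frame.

### 5.2 Monotone paths

Now suppose that $|Y|>\eta n$. Then there are $m=\Omega(n)$ disjoint paths in $G$ from a set $X$ of $m$ red roots to a set $X'$ of $m$ blue roots.

Put $K=\lceil15000\kappa\rceil$. Take $K$ copies of every edge of $\Gamma$, each of cost $0$. Add one copy of every edge of the $m$ paths, of cost $1$. Give all these edges unit capacity. Take an integral minimum cost flow with unit supplies at $X$ and unit demands at $X'$, together with an optimal potential $\pi$. Delete the unused edges of cost $1$, and call the resulting multigraph $\Gamma'$. It has maximum degree $O(1)$.

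By complementary slackness, $\pi$ does not decrease along the flow, and it increases strictly along each used edge of cost $1$. An edge of cost $0$ whose ends have different potentials carries one unit of flow upward. Decomposing the flow, we obtain:

(5.2) There are edge-disjoint paths $P_1,\dots,P_m$ in $\Gamma'$ that match $X$ to $X'$, and $\pi$ is nondecreasing along each. Every edge whose ends have different potentials lies on some $P_i$. Every other edge is a copy of an edge of $\Gamma$.

Let $F_1$ be a smallest edge set such that $\Gamma'-F_1$ has no full component. We distinguish two cases according to $|F_1|$. In both, connectors come from the following observation.

(5.3) Let some components of $\Gamma'-F$ be colored red and blue. If $\Gamma'$ has $k$ edge-disjoint paths between the colors, then it has $\Omega(k)$ disjoint such paths, with ends in $V(F)$ and with no inner node in a colored component.

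Indeed, each node lies on $O(1)$ of the $k$ paths, so Menger's theorem applies. The first and last edges of a minimal path leave components of $\Gamma'-F$, and hence belong to $F$.

### 5.3 The cut is small

Suppose that $|F_1|<1200m$. By Lemma 3.2(2), there is $F\supseteq F_1$ with $|F|\le3602m$ such that $X\cup X'\cup V(F)$ is $O(1)$-stable in $\Gamma'-F$. No component of $\Gamma'-F$ is full.

At most $|F|/K\le m/(4\kappa)$ edges of $\Gamma$ have all their copies in $F$. So, for all but at most $m/4$ roots in $X\cup X'$, the type in $\Gamma'-F$ contains the type in $\Gamma$. If the containment is strict for at least $m/4$ roots, they form the required frame in $\Gamma'-F$.

Otherwise, at least $m/2$ of the paths $P_i$ have the property that both ends have the same type in $\Gamma'-F$ as in $\Gamma$. Take the components of $\Gamma'-F$ containing these ends as territories, and color each by its type. They are grounded and free, and have rank at least $q$. By (5.3) there are $\Omega(m)$ connectors between territories of different types, with stable ports. Proposition 4.2 completes this case.

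### 5.4 The cut is large

Suppose that $\ell:=|F_1|\ge1200m$. We use the potential to find many connectors between full territories. All boundaries below are taken in $\Gamma'$.

Mark one end of each edge of $F_1$. Let $w(W)$ be the number of marks in $W$, counted with multiplicity, so that $w(V)=\ell$. Then:

(5.4) For every edge set $F$, at most $|F|$ marks lie outside the full components of $\Gamma'-F$.

Indeed, add to $F$ the edges of $F_1$ whose marks lie in full components of $\Gamma'-F$. Deleting the resulting set leaves no full component, so it has at least $\ell$ edges.

**Sparse sets.** Call $U\subseteq V$ *sparse* if $w(U)>0$ and $|\partial U|\le w(U)/36$. The set $V$ is sparse. Choose disjoint sparse sets $U_1,\dots,U_r$ with $r$ maximum and, subject to this, with $\sum_i|U_i|$ minimum.

The remainder $U_0=V\setminus\bigcup_iU_i$ is not sparse. Therefore

$$w(U_0)\le36|\partial U_0|\le36\sum_{i\ge1}|\partial U_i|\le\sum_{i\ge1}w(U_i),$$

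and so $\sum_{i\ge1}w(U_i)\ge\ell/2$.

No proper subset of $U_j$ is sparse. Combine this with the standard inequality $|\partial(W\setminus U_j)|+|\partial(U_j\setminus W)|\le|\partial W|+|\partial U_j|$. For every $W$ and every $j\ge 1$ we get

$$|\partial(W\setminus U_j)|\le|\partial W|+w(W\cap U_j)/36.\tag{5.5}$$

Apply Lemma 3.2(2) to $\bigcup_i\partial U_i$, which has at most $\ell/36$ edges. We obtain a superset $F$ with $|F|\le\ell/12$ such that $V(F)$ is $O(1)$-stable in $\Gamma'-F$. Let $Q_i$ be the union of the full components of $\Gamma'-F$ inside $U_i$. By (5.4),

$$\sum_i w(U_i\setminus Q_i)\le\ell/12,\qquad\sum_i w(Q_i)\ge5\ell/12.$$

Let $W_i\supseteq Q_i$ be the disjoint sets given by Lemma 2.5, and put

$$\sigma_i=|\partial W_i|+|X\cap W_i|,\qquad e_i=w\Bigl(W_i\cap\bigcup_{j\ge1,\,j\ne i}U_j\Bigr).$$

Since $W_i$ avoids $Q_j$ for $j\ne i$, we have $\sum_ie_i\le\ell/12$.

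**Splitting at a level.** We claim that

$$w(Q_i)\le150\sigma_i+2e_i\qquad(1\le i\le r).\tag{5.6}$$

Suppose that this fails for some $i$. Let $\theta$ be a median of $\pi$ on $Q_i$ with respect to $w$. Split $W_i$ into $W^-,W^0,W^+$ according to whether $\pi<\theta$, $\pi=\theta$ or $\pi>\theta$.

The paths in (5.2) have at most $\sigma_i$ maximal subpaths inside $W_i$, and each is monotone. So at most $\sigma_i$ edges join $W^-$ to the rest of $W_i$, and the same holds for $W^+$. Hence

$$|\partial W^\pm|\le2\sigma_i,\qquad|\partial W^0|\le3\sigma_i.$$

All edges inside $W^0$ are copies of edges of $\Gamma$. So no component of $\Gamma'-\partial W^0$ inside $W^0$ is full, and (5.4) gives $w(W^0)\le3\sigma_i$. By the choice of $\theta$,

$$w(Q_i\cap W^\pm)\ge w(Q_i)/2-3\sigma_i>72\sigma_i+e_i.$$

Now remove from $W^-$ and $W^+$ all sets $U_j$ with $j\ge1$ and $j\ne i$. This removes no node of $Q_i$. By (5.5), each resulting set has at most $2\sigma_i+e_i/36$ boundary edges. So both sets are sparse. Replacing $U_i$ by these two sets contradicts the maximality of $r$. This proves (5.6).

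Summing (5.6) gives $150\sum_i\sigma_i\ge5\ell/12-2\ell/12=\ell/4$. Therefore

$$\sum_i|\partial W_i|\ge\ell/600-m\ge m.$$

Lemma 2.5 now gives a red-blue coloring of the sets $Q_i$ with at least $m/4$ edge-disjoint paths between the colors. Take the components of $\Gamma'-F$ in these sets as territories. They are full, and (5.3) supplies $\Omega(m)$ connectors with stable ports. Proposition 4.1 gives $\nu=\Omega(m)=\Omega(n)$.

This completes the proof of Proposition 3.3, and hence of Theorems 2.1 and 1.1. ∎

### 5.5 Proofs of the corollaries

*Proof of Corollary 1.3.* We construct, by induction on $d$, an algorithm that returns both a packing and a cover in Theorem 2.1. Each use of the induction hypothesis becomes a recursive call on an explicitly given relation. Flows and cuts are computed by linear programming, and the random choices are made by conditional expectations. For fixed $d$ there are polynomially many types, so ranks can be computed in polynomial time.

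The remaining choices are $Z_0$, the sets $F_1$, the families $\{U_i\}$, and the minimizers in Lemma 3.2. The number of such choices in one run is bounded in terms of $d$. Each minimizes a polynomially bounded nonnegative integer objective over a family with an obvious initial member. For $\{U_i\}$ we may use the objective $(|V|-r)(|V|+1)+\sum_i|U_i|$.

Optimality is used only in comparisons with competitors that the proof constructs explicitly. In particular, stability and Lemma 3.1 are applied only to sets that have already been computed. A violation of either yields a better competitor for an earlier choice.

So we start with arbitrary feasible choices. Whenever a comparison fails, we adopt the better competitor and redo all later choices. The vector of objective values decreases lexicographically, so there are polynomially many restarts. A run in which no comparison fails produces the packing and the cover. ∎

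*Proof of Corollary 1.4.* Pass to the labelled graph of Section 2. Let $\lambda_1>\dots>\lambda_q$ be the positive values of $\mu$. For $j=1,\dots,q$, let $Y_j$ be a minimum cover of the paths of weight $\lambda_j$ that remain after deleting $Y_1,\dots,Y_{j-1}$.

In each remaining component, all weights are at most $\lambda_j$. Lemma 2.3(1) and Theorem 2.1 therefore give $\lambda_j|Y_j|\le C_d\,\nu(\mu)$. Every path of weight $\lambda_i$ meets some $Y_j$ with $j\le i$. Hence

$$\nu^*(\mu)\le\sum_j\lambda_j|Y_j|\le qC_d\,\nu(\mu).\qquad∎$$

## 6 Unbounded gap

To prove Theorem 1.2 we need one lower bound. Its construction uses Kalton's interlacing graphs and their Ramsey property [12].

**Lemma 6.1.** *For every $L$ there is a network with unit capacities and $\tau\ge(L/4)\nu^*>0$ whose commodity graph is an induced subgraph of a half graph. There is also one whose commodity graph is a matching.*

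*Proof.* Let $n$ be large. The nodes are the increasing $L$-tuples $x=(x_1,\dots,x_L)$ in $\{1,\dots,n\}$. Join $x$ and $x'$ if

$$x_1<x_1'<x_2<x_2'<\dots<x_L<x_L'.$$

The node $x$ carries the labels $s_{x_L}$ and $t_{x_1}$, and $R=\{(s_i,t_j)\mid i<j\}$. For each $i$, the number of entries at most $i$ changes by at most one along an edge. So every $R$-path has at least $L$ edges.

We claim that no random cover $Y$ satisfies $\Pr[x\in Y]\le1/4$ for all $x$. Suppose otherwise. In a component that remains after deleting $Y$, the intervals $[x_1,x_L]$ intersect pairwise. Choose a common point, and denote it by $\phi(x)$ for every $x$ in that component. For $u$ not an entry of $x$, put

$$p(x,u)=\Pr[x\notin Y,\ \phi(x)\le u].$$

Let $\varepsilon=1/(4L+4)$. Each $(L+1)$-subset of $\{1,\dots,n\}$ can be written as a pair $(x,u)$ in $L+1$ ways. Color the subset by the corresponding values of $p$, rounded down to multiples of $\varepsilon$. By Ramsey's theorem there is a homogeneous set

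$$u_0<x_1<v_1<x_1'<u_1<\dots<x_L<v_L<x_L'<u_L.$$

On this set, the rounded value of $p$ is a number $p_i$ that depends only on the number $i$ of entries below the test point. We have $p_0=0$ and $p_L>3/4-\varepsilon$.

The event that $x\notin Y$ and $\phi(x)\in\bigcup_i(u_{i-1},v_i]$ has probability greater than

$$\sum_{i=1}^L(p_i-p_{i-1}-\varepsilon)>1/2.$$

The same holds for the event that $x'\notin Y$ and $\phi(x')\in\bigcup_i(v_i,u_i]$. So the two events can occur together. But $x$ and $x'$ are adjacent, which forces $\phi(x)=\phi(x')$. This contradiction proves the claim.

By the minimax theorem, there are nonnegative integers $b(x)$, with total $\beta>0$, such that every cover has weight at least $\beta/4$. Replace each $x$ by $b(x)$ copies, as in Section 2. Then $\tau\ge\beta/4$ and $\nu^*\le\beta/L$.

Finally, put each occurrence of a label on its own terminal leaf. The commodity graph is bipartite with nested neighborhoods, so it is an induced subgraph of a half graph. Alternatively, give each related pair of occurrences its own two leaves, which produces a matching. Both bounds are preserved. ∎

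*Proof of Theorem 1.2.* Condition 1 implies condition 2 because $\nu\le\nu^*$. Condition 2 implies condition 4 by Lemma 6.1. Condition 3 implies condition 4 by Lemma 2.3, since the matching and the half graph of order $k$ both have dimension at least $k$.

Assume condition 4. We show that the height is bounded on $\mathcal H$. Given a long triangular sequence, color each pair $i<j$ by which of $s_is_j$, $t_it_j$, $s_jt_i$ are edges. Ramsey's theorem gives a long homogeneous subsequence.

In a triangular sequence the nodes $s_i$ are distinct, and so are the nodes $t_i$. Since the clique number is bounded, both sets are independent in the subsequence. They are disjoint, because $s_i=t_j$ would make $t_it_j$ an edge. So the subsequence induces a matching or a half graph, and its length is bounded by condition 4.

Theorem 1.1 now gives condition 1, and Lemma 2.3(2) gives condition 3. ∎

## 7 Concluding remarks

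**Commodity graphs with large cliques.** Bounded height implies bounded dimension, but the converse fails when large cliques are allowed. Two cliques joined by a perfect matching are an example. We do not know whether $\dim T_H\le d$ alone implies (1.1). Complements of triangle-free graphs are a natural test case.

**Arbitrary weights.** The factor $q$ in Corollary 1.4 comes from treating the values of $\mu$ one at a time. We have not been able to remove it. A bound on $\nu^*(\mu)/\nu(\mu)$ in terms of $\dim T_\mu$ alone would extend the tight-span approach of [9] to all weights in every dimension.

**The constant.** Our induction makes $C_d$ grow very quickly, while Example 2 gives only $C_d=\Omega(d)$. It would be interesting to decide whether $C_d$ can be polynomial in $d$, as it is for fractional multiflows [2].
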